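# Optimal Interval Expressions for Iterated Rational Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an orbit is computed in plain interval arithmetic, the number of bits lost per step depends on the formula used for the map. It is shown that every nonconstant rational self-map of a compact interval, with critical points of any number and multiplicity, has a formula with real constants that attains the lower bound $\max(0,\lambda)/\ln 2$. One formula serves all orbits that have a finite Lyapunov exponent $\lambda$ and neither hit zero nor approach it exponentially fast. The construction also determines the best order to which a single formula can enclose the range of a rational function of one variable. With the four basic operations, this order is the least local degree of an interior critical point. If interval powers are admitted, every finite order is attained. The length of a formula without first-order overestimation cannot be bounded in terms of the degree, even for cubics.

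*Keywords:* Discrete dynamical systems, Lyapunov exponent, natural interval extension, dependency problem

*MSC:* 37M05, 65G30, 65P20

## 1. Introduction

Let $f$ map a compact interval $D$ into itself, and suppose that $N$ points of an orbit $x_{n+1}=f(x_n)$ are wanted with guaranteed accuracy. The simplest rigorous method is to evaluate a formula for $f$ repeatedly in interval arithmetic [9]. The working precision must then in general grow with $N$. Spandl [14] called its growth per iteration the *loss of significance rate*.

He tried three formulas for the logistic map and observed three different rates. In the chaotic range, only the completed square followed the Lyapunov exponent. The other two suffer from the dependency problem: interval arithmetic treats repeated occurrences of the variable as independent. For general maps he therefore used an algorithm based on the mean value form, which needs midpoints and derivative bounds. He proved that its rate is $\max(0,\lambda(x))/\ln 2$ whenever the Lyapunov exponent $\lambda(x)$ agrees with a truncated version of it.

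This leaves a question that seems not to have been asked. Is the success of the completed square an accident of degree two, or does every polynomial map have a formula that loses only what the dynamics forces it to lose? Critical points are central here, since a smooth interval map without them is monotone and has no chaos.

The first main result gives a positive answer for all nonconstant rational maps of $D$. There is a formula with real constants whose interval evaluation is exact between any two consecutive critical points. Its rate is $\max(0,\lambda(x))/\ln 2$ on every orbit that has a finite Lyapunov exponent and satisfies the standing assumption of [14] on approaches to zero. No formula has a smaller rate.

The second main result concerns intervals that contain a critical point. Alefeld asked whether the interval evaluation of a formula can approximate the range with better than quadratic order. Hertling [5] showed that with the four basic operations this is impossible in general. Here the best order is determined for each rational function of one variable. It is also shown that the barrier disappears once interval powers are admitted: every finite order can then be reached.

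The next section treats two examples and discusses related methods. Section 3 contains the construction, the main results, and two limitations concerning exactness and length.

## 2. Quadratic and cubic maps and the dependency problem

Throughout, $D$ is a compact interval of positive length and $f$ is a nonconstant real rational function without poles in $D$. The length of an interval $X$ is $d(X)$, and $\operatorname{ld}$ is the binary logarithm. A *critical point* is a zero $c\in D$ of $f'$. Its *local degree* is the order of $c$ as a zero of $f-f(c)$.

### 2.1. Expressions and their amplification factor

A *basic expression* is a finite tree whose leaves are the variable $x$ or real constants, and whose inner nodes are sums, differences, products and reciprocals. An *expression with powers* may also contain nodes $\operatorname{pow}_k(y)=y^k$ with $k\ge2$. The word *expression* covers both kinds. Subexpressions are written $U,V,W$, and the functions they compute $u,v,w$. An expression $E$ is an expression *for $f$* if it evaluates to $f$ at every point of $D$, without division by zero.

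The natural interval extension $E(X)$ is obtained by replacing each operation with its exact image on intervals. For example, $[-1,1]\cdot[-1,1]=[-1,1]$, whereas $\operatorname{pow}_2([-1,1])=[0,1]$. Always $f(X)\subseteq E(X)$, and $E$ is *exact* on $X$ if equality holds.

The *amplification factor* $E^\#:D\to[0,\infty)$ is defined by $x^\#=1$, $a^\#=0$ for constants, and

$$(U\pm V)^\#=U^\#+V^\#,\qquad (UV)^\#=|v|U^\#+|u|V^\#,\qquad \varphi(U)^\#=|\varphi'(u)|U^\#,$$

where $\varphi$ is a reciprocal or a power. The triangle inequality gives $E^\#\ge|f'|$. Call $E$ *tight* if $E^\#=|f'|$ on $D$. The first estimate below is of a classical type, compare [10].

**Lemma 2.1.** *Let $E$ be an expression for $f$. There are $\delta_0,C>0$ and $0<\gamma\le1$ such that, whenever $x\in D\cap X$ and $d(X)\le\delta_0$, the interval $E(X)$ is defined and*

$$|d(E(X))-E^\#(x)d(X)|\le C\,d(X)^2,\qquad d(E(X))\ge\gamma E^\#(x)d(X).$$

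*Proof.* By compactness, for small $\delta_0$ all intermediate intervals are uniformly bounded, and the arguments of reciprocals stay away from zero. Now use induction on $E$. Lengths add under $\pm$.

For a product of intervals $Y\ni u$ and $Z\ni v$, put $S=|v|d(Y)+|u|d(Z)$. Since $YZ$ contains $vY$ and $uZ$, one has $d(YZ)\ge S/2$. The identity $yz=uv+v(y-u)+u(z-v)+(y-u)(z-v)$ gives $|d(YZ)-S|\le2d(Y)d(Z)$.

For a unary operation, the first estimate follows from Taylor's formula. The second holds for reciprocals because $|\varphi'|$ is bounded above and below. For powers it follows from $d(\operatorname{pow}_k(Y))\ge\frac12(\max|Y|)^{k-1}d(Y)$. ∎

### 2.2. Investigating the logistic equation

On $[0,1]$, the three expressions of [14],

$$\mu x(1-x),\qquad \mu(x-x^2),\qquad \tfrac\mu4-\mu(x-\tfrac12)^2,$$

have amplification factors $\mu$, $\mu(1+2x)$ and $\mu|1-2x|$. Only the last is tight.

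Proposition 3.1 will identify the rate with the positive part of the orbit average of $\operatorname{ld}E^\#$. For $1<\mu<3$, orbits in $(0,1)$ converge to $1-1/\mu$, so the three rates are $\operatorname{ld}\mu$, $\operatorname{ld}(3\mu-2)$ and $0$. In [14] the second was located between $\operatorname{ld}\mu$ and $\operatorname{ld}(3\mu)$.

### 2.3. Investigating a cubic map

Take the chaotic map $f(x)=4x^3-3x$ on $[-1,1]$. Written in this way, it has amplification factor $12x^2+3$. However,

$$4x^3-3x=\big((x+\tfrac12)^2-1\big)^2-\big((x-\tfrac12)^2-1\big)^2 .$$

The two summands, taken with their signs, have derivatives $4(\frac32+x)(x^2-\frac14)$ and $4(\frac32-x)(x^2-\frac14)$. These agree in sign throughout $[-1,1]$. So the right-hand side is tight, although the variable occurs twice.

The general construction follows this pattern. The map is split into summands that rise and fall together. Each summand is then built from factors with one critical point fewer. Intermediate degrees may exceed the degree of $f$.

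Three comparisons with earlier work are in order. First, the mean value form and the higher-order methods of [4, 6, 15] use points of $X$, such as its midpoint, to build a new approximation for every $X$. They are not natural extensions of one fixed expression. Second, Alefeld and Lohner [1] obtain order $n+1$ from a representation $f(c)+(x-c)^nh(x)$, which is tied to one point $c$ and to the local degree there. Third, for ReLU networks, monotone piecewise linear functions of one variable are known to admit exact interval evaluation [2].

## 3. The general construction and its complexity

### 3.1. Specifying the algorithm and the expression

Let $f(D)\subseteq D$ and let $E$ be an expression for $f$. Write $E_m(X)$ for the evaluation in which all constants and intermediate intervals are rounded outward to $m$-bit significands. The algorithm is plain interval iteration with increasing precision. As in [14], the initial value is always charged with an error.

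```
1  Input: rational x in D, N, p
2  for m = 1, 2, 3, ... do
3     X ← [x − 2^(−m), x + 2^(−m)], rounded outward
4     for n = 0 to N do
5        if X is undefined or d(X) > 10^(−p)·min|X| then go to the next m
6        X_n ← X;  X ← E_m(X)
7     end for
8     output X_0, ..., X_N and stop
9  end for
```

Each $X_n$ contains $x_n$. By Line 5, all its points have relative error at most $10^{-p}$. In the setting of Lemma 2.1, the interval operations are Lipschitz in the endpoints. Hence, for large $m$ and after enlarging $C$,

$$d(E_m(X))\le d(E(X))+C2^{-m}.\tag{1}$$

For fixed $N$ this gives $d(X_n)=O(2^{-m})$, so the algorithm stops if no $x_n$ is zero.

**Definition 3.1.** Let $m_{min}(x,N,p)$ be the precision at which the algorithm stops. The *loss of significance rate* of $E$ is

$$\sigma_E(x)=\lim_{p\to\infty}\limsup_{N\to\infty}\frac{m_{min}(x,N,p)}N .$$

Because relative errors are controlled, the following assumption from [14] is used. It is automatic if $0\notin D$.

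**Assumption 3.1.** All $x_n$ are nonzero, and $\operatorname{ld}\min_{n\le N}|x_n|=o(N)$.

The expressions to be constructed have the following property, for which $f(D)\subseteq D$ is not required.

**Definition 3.2.** An expression $E$ for $f$ is *sharp* if $E(X)$ is defined for all intervals $X\subseteq D$ and:

- **(S1)** $E$ is exact on every $X\subseteq D$ that has no critical point in its interior.
- **(S2)** If $c$ is a critical point of local degree $\ell$, then $d(E(X))=O(d(X)^\ell)$ for $c\in X\subseteq D$.

A sharp expression is tight. To see this, apply (S1) and Lemma 2.1 to short intervals with endpoint $x$.

### 3.2. Existence of sharp expressions

**Theorem 3.1.** *Every nonconstant real rational function without poles in $D$ has a sharp basic expression. For a polynomial, no reciprocals are needed.*

The proof is an induction on the number of critical points. Two lemmas start the induction, and two more prepare the induction step.

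Let $\mathcal M$ be the set of polynomials that are nondecreasing on $[0,1]$ and have a basic expression without reciprocals that is exact on all subintervals. It is a convex cone containing $x$ and all constants. Let $\mathcal M_1$ consist of those members that map $[0,1]$ into itself. For $g\in\mathcal M$ and $u,v\in\mathcal M_1$, evaluation at the endpoints shows

$$g\circ u\in\mathcal M,\qquad uv\in\mathcal M_1,\qquad u+v-uv=1-(1-u)(1-v)\in\mathcal M_1.\tag{2}$$

The last two rules are the series and parallel compositions of Moore and Shannon [8]. The use of an order unit below is borrowed from the theory of positive polynomials [7].

**Lemma 3.1.** *For every complex neighborhood $\Omega$ of $[0,1]$ there is $\eta>0$ such that $x+h\in\mathcal M$ for all real polynomials $h$ with $\sup_\Omega|h|<\eta$.*

*Proof.* Write $g\preceq h$ if $h-g\in\mathcal M$, and put

$$[g]=\inf\{t\ge0:-tx\preceq g\preceq tx\}.$$

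By (2), $0\preceq uv\preceq u+v$ for $u,v\in\mathcal M_1$. Hence

$$0\preceq u^n\preceq nu\qquad(u\in\mathcal M_1).\tag{3}$$

Taking $u=x$ shows that $[\,\cdot\,]$ is a finite seminorm on $\mathbb R[x]$. It vanishes on constants, and $[g]\ge\max_{[0,1]}|g'|$.

Suppose $g(0)=h(0)=0$ and $[g],[h]<1$. Then $u_\pm=(x\pm g)/2$ and $v_\pm=(x\pm h)/2$ lie in $\mathcal M_1$, and

$$gh=(u_+v_++u_-v_-)-(u_+v_-+u_-v_+).$$

Each bracket lies between $0$ and $2x$ with respect to $\preceq$, so $[gh]\le2$. By homogeneity, $\|g\|=|g(0)|+2[g]$ is a submultiplicative norm on $\mathbb R[x]$. Complexify and complete to obtain a commutative unital Banach algebra.

By (3), each $u\in\mathcal M_1$ has spectral radius at most $1$. The spectrum of $x$ therefore lies in the compact set

$$K=\{z\in\mathbb C:|u(z)|\le1\text{ for all }u\in\mathcal M_1\}.$$

By (2), $K$ is mapped into itself by $z^2$ and by $2z-z^2$. These maps multiply $\operatorname{Im}z$ by $2\operatorname{Re}z$ and by $2-2\operatorname{Re}z$.

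Suppose that $K$ is not real. Then every $z\in K$ with maximal $|\operatorname{Im}z|$ has real part $\frac12$. But $z^2$ is another such point, and its real part is less than $\frac14$. This is a contradiction, so $K\subseteq[-1,1]$. Since $2z-z^2<z$ for $z<0$, in fact $K\subseteq[0,1]$.

For a contour $\Gamma\subset\Omega$ around $[0,1]$, the holomorphic functional calculus [12, Chapter 10] gives

$$h=\frac1{2\pi i}\int_\Gamma h(z)(z-x)^{-1}dz .$$

Thus $[h]\le C_\Omega\sup_\Omega|h|$. Finally, $[h]<1$ implies $x+h\in\mathcal M$. ∎

**Lemma 3.2.** *Theorem 3.1 holds if $f$ has no critical point.*

*Proof.* Affine substitutions are exact, so assume $D=[0,1]$ and $f'>0$.

First let $f$ be a polynomial. Write $f=\alpha+\beta g+\varepsilon x$ with $\beta,\varepsilon>0$, $g(0)=0$, $g(1)=1$ and $g'>0$ on $D$. Let $B_\rho$ be the open complex $\rho$-neighborhood of $D$. Choose $\rho,\kappa\in(0,1)$ with $\operatorname{Re}g'\ge\kappa$ on $\overline{B_\rho}$.

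This set is convex, so the maps $g_t(z)=(1-t)z+tg(z)$, $0\le t\le1$, satisfy $|g_t(z)-g_t(z')|\ge\kappa|z-z'|$ on it. They map $D$ onto itself, and hence have holomorphic inverses $B_{\kappa\rho}\to B_\rho$. Near $D$,

$$g=\psi_n\circ\dots\circ\psi_1,\qquad \psi_j=g_{j/n}\circ g_{(j-1)/n}^{-1}=\mathrm{id}+\tfrac1n(g-\mathrm{id})\circ g_{(j-1)/n}^{-1}.$$

Take $\eta$ from Lemma 3.1 for $\Omega=B_{\kappa\rho/2}$, and fix $n$ with $\sup_\Omega|\psi_j-\mathrm{id}|<\eta$ for all $j$. By Runge's theorem, $\psi_j$ is a uniform limit of polynomials on $\overline\Omega$. These can be taken real and, after a small affine correction, fixing $0$ and $1$. They eventually lie in $\mathcal M_1$.

By (2), $g$ is therefore a uniform limit of members $u$ of $\mathcal M$ on some smaller neighborhood $\Omega'$ of $D$. For $u$ close enough to $g$, Lemma 3.1 applied to $\Omega'$ gives

$$f=\alpha+\beta u+\varepsilon\big(x+\tfrac\beta\varepsilon(g-u)\big)\in\mathcal M .$$

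Now let $f=P/R$ be rational. Multiply $P$ and $R$ by a polynomial so that $R$ becomes $C^1$-close to $x+2$. Then $R>1$ and $R'>0$. For a polynomial $t$ put $a=Rt-P$, so that

$$f=(t-a)+a\,(1-1/R).$$

Choose $\varepsilon>0$ small, and then $t$ such that $a$ is $C^1$-close to $\varepsilon(x+1)$. Then $a>0$, $a'>0$ and $(t-a)'>0$. Insert exact expressions for the polynomials $t-a$, $a$ and $R$. Both summands increase, and both factors are positive and increase, so the result is exact. ∎

Now let $Z=\{c_1<\dots<c_k\}$, $k\ge1$, be the set of critical points of $f$, with local degrees $\ell_1,\dots,\ell_k$. Put $Q=\prod_j(x-c_j)$. For smooth functions on $D$, two notations are used:

- $g\sim h$ means $g=ah$ with $a$ continuous and positive on $D$.
- $g_n\Rightarrow_s g$ means $g_n-g=Q^se_n$ with smooth functions $e_n\to0$ in $C^1(D)$.

The second relation is compatible with sums and products.

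**Lemma 3.3.** *For every smooth $g$ and every $s\ge1$ there are polynomials $g_n\Rightarrow_s g$. If $g_n\Rightarrow_s g$ and all zeros of $g$ lie in $Z$ and have order less than $s$, then $g_n\sim g$ for large $n$. If the zeros of $g'$ satisfy this condition, then $g_n'\sim g'$ for large $n$.*

*Proof.* By Hermite interpolation, $g=H+Q^sb$ with a polynomial $H$ and a smooth $b$. Approximate $b$ by polynomials in $C^1(D)$. For the other claims, note that $g_n-g$ and $g_n'-g'$ are products of $Q^{s-1}$ with functions tending uniformly to zero. Under the respective hypothesis, $Q^{s-1}/g$ or $Q^{s-1}/g'$ is continuous. ∎

Fix a smooth partition of unity $\chi_1,\dots,\chi_k$ on $D$ with $\chi_j=1$ near $c_j$ and $\chi_j=0$ outside $(c_{j-1},c_{j+1})$. Here $c_0=-\infty$ and $c_{k+1}=\infty$.

**Lemma 3.4.** *If $\theta$ is smooth, positive on $D\setminus Z$ and uniformly close enough to $\chi_j$, then $F(x)=\int_{c_j}^x\theta f'$ vanishes only at $c_j$.*

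*Proof.* The function $F$ is strictly monotone on $D\cap[c_j,c_{j+1}]$. For $x\ge c_{j+1}$ it is uniformly close to the nonzero constant $\int_{c_j}^{c_{j+1}}\chi_jf'$. The same argument applies to the left of $c_j$. ∎

*Proof of Theorem 3.1.* The case $k=0$ is Lemma 3.2. Let $k\ge1$, assume the theorem for fewer critical points, and fix $s>\max_j\ell_j$.

*Step 1: splitting.* For small $\delta>0$ put

$$\theta_j=(1-k\delta)\chi_j+\delta,\qquad F_j(x)=\int_{c_j}^x\theta_jf' .$$

Then $F_j'\sim f'$, and $F_j$ vanishes only at $c_j$ by Lemma 3.4. Also $f=a_0+\sum_jF_j$ with a constant $a_0$.

Approximate $F_1,\dots,F_{k-1}$ by polynomials $f_1,\dots,f_{k-1}$ in the sense of $\Rightarrow_s$. Then $f_k=f-a_0-\sum_{j<k}f_j$ approximates $F_k$ in the same sense. It is rational, and it is a polynomial if $f$ is. By Lemma 3.3 it can be arranged that $f_j\sim F_j$ and $f_j'\sim f'$ for all $j$.

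The $f_j$ rise and fall together and have the same local degrees as $f$. So sharp expressions for them add up to a sharp expression for $f-a_0$. It therefore suffices to treat a function $f$ whose only zero in $D$ is a critical point $c$. Let $\ell$ be its local degree.

*Step 2: factoring.* After a change of sign, $f=(x-c)^\ell H$ with $H>0$ on $D$. Thus $f=\phi^\ell$ with the smooth function $\phi=(x-c)H^{1/\ell}$. The critical points of $\phi$ are those of $f$ other than $c$, with the same local degrees.

Call a rational function $u$ without poles in $D$ *admissible* if $u\sim\phi$ and $u'\sim\phi'$. By induction, it has a sharp basic expression. A product of $\ell$ admissible functions has derivative $\sim f'$, by the product rule.

The product of their sharp expressions is sharp. For (S1), let $X$ have no point of $Z$ in its interior. Each factor is exact on $X$ and does not change sign there. The absolute values of all factors are least at the same endpoint and greatest at the other. So the interval product is exact. For (S2) at $c$, each factor gives an interval of length $O(d(X))$ that contains $0$. For (S2) at another $c_i$, each factor gives a bounded interval of length $O(d(X)^{\ell_i})$.

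Choose polynomials $u_n\Rightarrow_{s+1}\phi$. Since $Q/\phi$ is smooth, $u_n/\phi\Rightarrow_s1$, and hence

$$f/u_n^{\ell-1}=\phi\,(\phi/u_n)^{\ell-1}\Rightarrow_s\phi .$$

The same holds for $\tilde u_n=u_n+Q^{s+1}/n$. Fix a large $n$ and drop the index. By Lemma 3.3, the four functions $u$, $\tilde u$, $f/u^{\ell-1}$ and $f/\tilde u^{\ell-1}$ are admissible. The factorization $f=u^{\ell-1}\cdot(f/u^{\ell-1})$ settles the rational case.

*Step 3: avoiding reciprocals.* Let $f$ be a polynomial. A common complex zero of $u$ and $\tilde u$ is a zero of $Q$. So it lies in $D$ and equals the simple zero $c$. Consequently

$$A=\Big(\frac u{x-c}\Big)^{\ell-1},\qquad \tilde A=\Big(\frac{\tilde u}{x-c}\Big)^{\ell-1}$$

are coprime polynomials without zeros in $D$. Put $h=f/(x-c)^{\ell-1}$, and choose polynomials $a,\tilde a$ with $aA+\tilde a\tilde A=2h$. For every function $t$,

$$2f=u^{\ell-1}v+\tilde u^{\ell-1}\tilde v,\qquad v=a+t\tilde A,\quad\tilde v=\tilde a-tA.\tag{4}$$

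The smooth choice $t^*=(h/A-a)/\tilde A$ gives the admissible functions $v=f/u^{\ell-1}$ and $\tilde v=f/\tilde u^{\ell-1}$. Take polynomials $t_n\Rightarrow_s t^*$. By Lemma 3.3, the corresponding $v$ and $\tilde v$ are eventually admissible polynomials. Then (4) is a sum of two products of $\ell$ admissible polynomials. It yields a sharp expression without reciprocals. ∎

Suppose that the coefficients of $f$ and the endpoints of $D$ are real algebraic numbers. For a fixed tree, being a sharp expression for $f$ is a first-order condition on the constants. By the Tarski–Seidenberg principle [3], the constants can then be chosen algebraic, and a sharp expression can be found by searching through all trees.

### 3.3. Computational complexity

The rate of an arbitrary expression is governed by its amplification factor.

**Proposition 3.1.** *Let $f(D)\subseteq D$, let $E$ be an expression for $f$, and let the orbit of $x\in\mathbb Q\cap D$ satisfy Assumption 3.1. Put $\Lambda_N=\frac1N\sum_{n<N}\operatorname{ld}E^\#(x_n)$. Then*

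$$\sigma_E(x)\ge\max\big(0,\limsup_{N\to\infty}\Lambda_N\big),$$

*with equality if $\Lambda_N$ has a finite limit.*

*Proof.* Write $a_n=E^\#(x_n)$ and $d_n=d(X_n)$, and let $A\ge2$ bound $E^\#$. After enlarging $C$, one has $2^{-m}\le d_0\le C2^{-m}$.

For the lower bound assume $\limsup\Lambda_N>0$. In a successful run, every $d_n$ is at most $\delta=10^{-p}\max|D|$. Take $p$ so large that $\delta<\min(1,\delta_0,C^{-2})$, and take $N$ with $\Lambda_N\ge0$. Let $J$ be the number of $n<N$ with $a_n<\sqrt\delta$. From $0\le J\operatorname{ld}\sqrt\delta+N\operatorname{ld}A$ it follows that

$$J/N\le2\operatorname{ld}A/\operatorname{ld}(1/\delta).$$

Lemma 2.1 gives $d_{n+1}\ge\gamma a_nd_n$ for these $n$, and $d_{n+1}\ge(1-C\sqrt\delta)a_nd_n$ for the others. Hence

$$1\ge d_N\ge2^{-m+N\Lambda_N}(1-C\sqrt\delta)^N\gamma^J .$$

So $m/N\ge\Lambda_N-\varepsilon(p)$, where $\varepsilon(p)$ is independent of $N$ and tends to zero as $p\to\infty$. This proves the lower bound.

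Now let $\Lambda_N\to\Lambda\in\mathbb R$ and $\Lambda^+=\max(0,\Lambda)$. Then $\max_{n\le N}|n\Lambda_n-n\Lambda|=o(N)$. Therefore, uniformly in $0\le j\le n\le N$,

$$\min_{i<N}a_i\ge2^{-o(N)},\qquad\prod_{i=j}^{n-1}a_i\le2^{\Lambda^+N+o(N)} .$$

Fix $\varepsilon>0$, let $N$ be large and put $m=\lceil(\Lambda^++2\varepsilon)N\rceil$. Suppose that $d_i\le2^{-\varepsilon N}$ for all $i<n$, where $n\le N$. By Lemma 2.1 and (1), these $i$ satisfy

$$d_{i+1}\le(a_i+Cd_i)d_i+C2^{-m}\le(1+\tfrac1N)a_id_i+C2^{-m}.$$

Iteration gives

$$d_n\le eC(N+1)2^{-m+\Lambda^+N+o(N)}\le2^{-\varepsilon N}.$$

By induction this holds for all $n\le N$. By Assumption 3.1, all tests in Line 5 are passed when $p$ is fixed and $N$ is large. Thus $\sigma_E(x)\le\Lambda^++2\varepsilon$. ∎

Every expression has $E^\#\ge|f'|$, and the expression of Theorem 3.1 has $E^\#=|f'|$. This proves the first main result.

**Theorem 3.2.** *Every nonconstant rational map $f:D\to D$ has a basic expression $E$, without reciprocals if $f$ is a polynomial, with the following property. Let the orbit of $x\in\mathbb Q\cap D$ satisfy Assumption 3.1, and let $\lambda(x)=\lim_N\frac1N\sum_{n<N}\ln|f'(x_n)|$ exist and be finite. Then*

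$$\sigma_E(x)=\frac{\max(0,\lambda(x))}{\ln2}\le\sigma_{E'}(x)$$

*for every expression $E'$ for $f$.*

### 3.4. The optimal order of enclosure

An expression $E$ for $f$ has *order $q$* if $d(E(X))-d(f(X))=O(d(X)^q)$, uniformly over all sufficiently short intervals $X\subseteq D$. If $f$ has no critical point in the interior of $D$, a sharp expression is exact on all subintervals. The second main result covers the remaining case.

**Theorem 3.3.** *Let $f$ be a nonconstant real rational function without poles in $D$ that has a critical point in the interior of $D$. Let $\ell$ be the least local degree of such a point.*

*(a) Some basic expression for $f$ has order $\ell$, and none has a higher order.*

*(b) For every $q\in\mathbb N$, some expression with powers for $f$ has order $q$ and satisfies (S1). It contains one power node for each critical point, with the local degree as exponent.*

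In particular, the interval square suffices if all critical points are nondegenerate. The negative half of (a) refines Hertling's theorem [5]. Its proof tracks the ratio of the endpoints of an interval, as does Ratschek's $\chi$-functional [11].

Call a node *regular at $c$* if no partial derivative of its operation vanishes at the values which the operands take at $c$. For short $X\ni c$, the operation is then strictly monotone in each operand on the box formed by the operand intervals. The only irregular nodes are products and powers with an operand that vanishes at $c$.

*Proof of Theorem 3.3.* (a) A sharp expression has order $\ell$, by (S1) and (S2).

Conversely, let $E$ be basic and let $c$ be an interior critical point of local degree $\ell$. Put $X_t=[c-t/2,c+t]$. The claim is that, for every subexpression $U$ and every $0<\alpha<\frac12$, the interval $Y_t=U(X_t)-u(c)$ satisfies

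$$-\alpha Y_t\subseteq Y_t\quad\text{for all small }t>0.\tag{5}$$

This holds at the leaves, and linear operations preserve it. At a regular node, the mean value theorem shows that the two endpoints of $Y_t$ agree with those of the linearized operation up to factors $1+o(1)$. So (5) follows from the claim for the operands with a slightly larger $\alpha$. An irregular node is a product $VW$ with, say, $v(c)=0$. Then $Y_t=V(X_t)W(X_t)$, and (5) is inherited from $V$. This proves the claim.

One endpoint of $f(X_t)-f(c)$ has modulus $(b+o(1))t^\ell$ with $b>0$. The other has modulus at most $(b/4+o(1))t^\ell$. Since $E(X_t)\supseteq f(X_t)$, (5) with $\alpha=\frac13$ gives an excess length of at least $(b/12+o(1))t^\ell$.

(b) Use the notation of Section 3.2. Put $\rho=Q^{2q}$ and, for small $\delta>0$,

$$\theta_j=\big(1-(k+1)\delta\rho\big)\chi_j+\delta\rho,\qquad F_j(x)=\int_{c_j}^x\theta_jf',\qquad G=f-\sum_jF_j .$$

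Since $\sum_j\theta_j=1-\delta\rho$, one has $G'=\delta\rho f'$. Lemma 3.4 and $\theta_j(c_j)=1$ give $F_j=\epsilon_j\phi_j^{\ell_j}$, where $\epsilon_j=\pm1$ and $\phi_j$ is smooth with a simple zero at $c_j$ and no other zero. Near $c_i$, $i\ne j$, one has $\theta_j=\delta\rho$. So the critical points of $\phi_j$ are these $c_i$, with local degrees $\ell_i+2q$.

Apply Lemma 3.3 with $s>2q+\max_j\ell_j$. It yields polynomials $u_j$ with $u_j\sim\phi_j$ and $u_j'\sim\phi_j'$ such that the rational function $v=f-\sum_j\epsilon_ju_j^{\ell_j}$ has $v'\sim\rho f'$. Take sharp basic expressions $U_j$ and $V$ for these functions, and set

$$E=V+\sum_j\epsilon_j\operatorname{pow}_{\ell_j}(U_j).$$

If $X$ has no point of $Z$ in its interior, all summands are exact and monotone in the direction of $f$. This gives (S1).

If $X$ is short and contains $c_j$, then the $j$-th power is exact on $X$, because $u_j$ has no critical point there. By (S2), every other summand gives an interval of length $O(d(X)^{2q})$. Hence $d(E(X))$ and $d(f(X))$ both equal $d(u_j^{\ell_j}(X))+O(d(X)^{2q})$. ∎

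Finite order in (b) cannot in general be improved to exactness.

**Proposition 3.2.** *Let $f$ be a real polynomial with $f'(c)=0\ne f''(c)$. There is an expression with powers for $f$ near $c$ that is exact on all subintervals of some neighborhood of $c$ if and only if $f(x)=g(y(x)^2)$ for real polynomials $g,y$ with $y(c)=0$. In particular, there is none if $f$ has odd degree.*

*Proof.* If $f=g(y^2)$, then $y'(c)\ne0$ and $g'(0)\ne0$. Compose $\operatorname{pow}_2$ with the exact expressions that Lemma 3.2 gives for $y$ near $c$ and for $g$ near $0$.

Conversely, write $f=f(c)\pm\phi^2$ near $c$, with $\phi$ analytic and $\phi'(c)\neq0$. The involution $\tau=\phi^{-1}\circ(-\phi)$ satisfies $f\circ\tau=f$ and $\tau'(c)=-1$. So every smooth $\tau$-invariant function has derivative zero at $c$.

Call a subexpression $U$ *symmetric* if $u\circ\tau=u$, $u''(c)\ne0$, and $U$ is exact on $X=[\tau(b),b]$ for all $b>c$ close to $c$. The whole expression is symmetric and no leaf is. Let $U$ be a minimal symmetric subexpression. There are three cases.

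*1st case: its top node is regular at $c$.* The endpoints of $U(X)$ are attained only at two opposite corners of the operand box. By exactness, the operand values at $c$ form one corner, and those at both $b$ and $\tau(b)$ form the other. So the operands are exact and $\tau$-invariant. By the chain rule, one of them has nonzero second derivative at $c$. This contradicts minimality.

*2nd case: $U=VW$ with $v(c)=0$.* If also $w(c)=0$, both zeros are simple. Then $U(X)$ contains numbers of both signs and $u(X)$ does not, which is impossible. Otherwise, up to signs, $w(c)>0$ and $v\ge0$ near $c$. Then $V(X)W(X)=[0,u(b)]$ forces $V(X)=[0,v(b)]$ and $v(\tau(b))=v(b)$. So $V$ is symmetric, again a contradiction.

*3rd case: $U$ is a power of $V$ with $v(c)=0$.* This is the only case left. Since $u''(c)\ne0$, the exponent is $2$ and the zero is simple.

The $\tau$-invariant rational functions form a field that contains $f$. By the polynomial form of Lüroth's theorem [13, Chapter 1], a field between $\mathbb R$ and $\mathbb R(x)$ that contains a nonconstant polynomial equals $\mathbb R(h)$ for a polynomial $h$. Normalize $h(c)=0$. Then $f$ is a polynomial in $h$, and $v^2=R(h)$ with $R$ rational.

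Since $h'(c)=0$ and $v^2$ has a double zero at $c$, the function $R$ has a simple zero at $0$. Every complex zero of $h$ therefore has even order. So $h=\pm y^2$ with a real polynomial $y$. ∎

### 3.5. The length of tight expressions

Quadratic polynomials have tight expressions of bounded length. This fails already in degree three.

**Theorem 3.4.** *Let $0<\varepsilon<1$. Every tight basic expression for $x^3-3\varepsilon^2x$ on $[-1,1]$ has at least $\frac1{16}\sqrt{\ln(1/\varepsilon)}$ nodes.*

*Proof.* Suppose that $E$ is such an expression with $L$ nodes and $240L^2<\ln(1/\varepsilon)$. For every subexpression $U$, list the complex zeros and poles of $u$ and $u'$ with multiplicity, omitting functions that vanish identically. The numerator and denominator of $u$ have degree at most $L$, so the list has at most $6L^2$ entries.

For an entry $a$ put $t_a(r)=\min(|a|/r,r/|a|)$, with $t_0=0$. Since $\int_0^\infty t_a(r)\,dr/r\le2$, some $r\in(\varepsilon,1)$ has $\sum_at_a(r)\le\frac1{20}$.

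For a nonzero rational function $g$, let $\nu(g)$ be its number of zeros minus its number of poles in $|z|<r$. Let $g$ be one of the listed functions, or a product of two that belong to different nodes. The partial fraction expansion of $g'/g$ gives

$$|zg'(z)/g(z)-\nu(g)|\le\tfrac1{19}\qquad(|z|=r).\tag{6}$$

This has three consequences.

- **(i)** If $\nu(g)\ne0$, then $\nu(g')=\nu(g)-1$, by the argument principle.
- **(ii)** Integration along the circle gives $|g(z)-g(r)(z/r)^{\nu(g)}|\le\frac14|g(r)|$. In particular, $g(-r)/g(r)$ has the sign $(-1)^{\nu(g)}$.
- **(iii)** If three such functions satisfy $g=g_1\pm g_2$ with $|g(r)|=|g_1(r)|+|g_2(r)|$, then $\nu(g)\in\{\nu(g_1),\nu(g_2)\}$. Otherwise, by (ii), the mean of $g(z)(z/r)^{-\nu(g)}$ over the circle would have modulus at least $\frac34|g(r)|$ and at most $\frac14|g(r)|$.

Call $U$ *marked* if it is tight, $u$ is not monotone on $[-r,r]$, and $\nu(u')$ is even and nonnegative. Then $E$ is marked and no leaf is. A contradiction follows once every marked $U$ is shown to have a marked operand.

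The operands of a marked $U$ are tight, by equality in the triangle inequality and continuity. If one operand computes a constant, the other is marked. So assume that no operand does.

*1st case: $U=V\pm W$.* By tightness, $v'$ and $\pm w'$ have the sign of $u'$ wherever they are nonzero. So neither operand is monotone on $[-r,r]$, and one of them is marked by (iii).

*2nd case: $U=1/V$.* Here $u$ has constant sign, so $\nu(u)$ is even by (ii). Then $\nu(u)=0$ by (i). From $v'=-u'/u^2$ it follows that $V$ is marked.

*3rd case: $U=VW$.* By tightness, $|u|$, $|v|$ and $|w|$ rise and fall together. Hence (6) at $z=r$ gives $\nu(v)\nu(w)\ge0$.

Suppose first that $\nu(u)\ne0$. By (i) it is odd and positive. Then so is, say, $\nu(v)$, and $\nu(v')$ is even and nonnegative. If $v$ were monotone on $[-r,r]$, then $|v|$, and with it $|u|$, would fall to zero and rise again. As $u(-r)u(r)<0$, this would make $u$ monotone. So $V$ is marked.

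Suppose next that $\nu(u)=0$. Then $\nu(v)=\nu(w)=0$, and (iii) applied to $u'=v'w+vw'$ gives, say, $\nu(v')=\nu(u')$. Since $v(-r)v(r)>0$, monotonicity of $v$ would make $|v|$, $|u|$ and $u$ monotone. So again $V$ is marked. ∎

## 4. Conclusions

For rational maps of an interval, the dependency problem can be removed from the loss of significance rate by one rewriting of the formula, made before the iteration starts. Plain interval arithmetic then attains the Lyapunov bound on all orbits with finite exponent that satisfy Assumption 3.1. The completed square of the logistic map is the simplest instance.

For range enclosure, the remaining overestimation is confined to intervals with a critical point in their interior. With the basic operations, its best order is fixed by the local degrees. With powers, any finite order is possible, while exactness at a nondegenerate critical point of a polynomial requires a decomposition through a square.

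The general results are existence theorems, and no upper bound on the length of the expressions is proved here. Theorem 3.4 shows that such a bound must involve more than the degree. The length affects the cost of each step but not the rate, and its true growth remains open.
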